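# Iterative Method with Nearly Optimal Error Tolerance for Lipschitz Pseudomonotone Variational Inequalities on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities for an $L$-Lipschitz pseudomonotone vector field on a compact convex set of diameter at most $D$ in a Hadamard manifold. Every evaluation of the field may carry an arbitrary error of norm at most $\delta$. The usual Fejér estimate then guarantees only a residual of order $\sqrt{LD\delta}$. Our method reaches $O(\delta\ln\Lambda)$, where $\Lambda=LD/\delta\ge16$, with a number of evaluations that is polynomial in $\Lambda$ and independent of dimension and curvature. Only evaluations are counted. If pseudomonotonicity holds up to a defect $\omega(s)$ at distance $s$ and the curvature is at least $-\kappa$, quasi-polynomially many evaluations give the residual
$$O\Big(\ln(2+\sqrt\kappa D)\big(\Gamma+\delta\sqrt{\ln\Lambda}\big)\Big),\qquad \Gamma^2=\int_0^\infty\frac{\omega(s)^2}{s^3}\,ds .$$
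In Euclidean spaces, when $\omega(s)/s^2$ is nonincreasing and at most $L$, going below a constant multiple of $\Gamma$ requires exponentially many evaluations in the dimension. If pseudomonotonicity is weakened to the existence of a Minty solution, evaluation errors create such a barrier already at order $\sqrt{LD\delta}$.

**AMS subject classifications:** 47J20, 65K15, 68Q25, 90C33

**Key words:** Variational inequality, pseudomonotone vector field, Hadamard manifold, hyperplane projection method, persistent error.

## 1. Introduction

Variational inequalities on Hadamard manifolds go back to Németh [13]. Ferreira *et al.* [6] and Tang and Huang [19] carried the hyperplane projection method over to this setting. Yao, Jin and Zhao [20] added a Halpern anchor, an inertial term and a relaxed line search, and obtained convergence for continuous pseudomonotone fields. They assume a lower curvature bound and convexity of the separating half-spaces. The latter can fail in variable curvature [10], and it remains an issue for recent inexact hybrid methods [12]. Complexity bounds with exact evaluations are known for monotone fields [8] and convex-concave saddle problems [14].

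Let $\mathscr H$ be a finite-dimensional Hadamard manifold, $C\subset\mathscr H$ a nonempty compact convex set of diameter at most $D$, and $V$ an $L$-Lipschitz vector field on $C$. The problem is to find $p\in C$ such that
$$\langle V(p),\mathrm{Exp}_p^{-1}q\rangle\ge0\quad\text{for all}\quad q\in C. \tag{1.1}$$
The field is pseudomonotone if
$$\langle V(p),\mathrm{Exp}_p^{-1}q\rangle\ge0\implies\langle V(q),\mathrm{Exp}_q^{-1}p\rangle\le0\quad\text{for all}\quad p,q\in C. \tag{1.2}$$
We measure accuracy by the residual
$$\operatorname{res}(y):=\min\{\|V(y)+\eta\| \mid \eta\in N_C(y)\},$$
where $N_C(y):=\{\eta\mid\langle\eta,\mathrm{Exp}_y^{-1}q\rangle\le0\text{ for all }q\in C\}$.

In [20], the inertial term and the slack in the line search are handled as perturbations that tend to zero. Errors from discretization, rounding or modelling do not tend to zero. This raises the question of how accurately (1.1) can be solved when a perturbation of size $\delta$ persists, either in the values of $V$ or in (1.2) itself.

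The analyses in [19, 20] use (1.2) only to conclude that a solution $p$ is a *Minty solution*, that is, $\langle V(q),\mathrm{Exp}_q^{-1}p\rangle\le0$ for all $q\in C$. In Euclidean spaces with exact evaluations, this property even permits polynomial-time algorithms [2]. It also gives some stability of the extragradient method under errors, cf. [21]. However, one step reduces the squared distance to $p$ by about $\operatorname{res}^2/L^2$, while the error can add about $\delta D/L$. The estimate therefore stops at $\sqrt{LD\delta}$.

This loss really occurs. On a disc in $\mathbb C$, take $V(z)=i\sqrt{L\delta/D}\,z$ with the error $-\delta z/D$. No unprojected extragradient step with step size at most $1/L$ reduces $|z|$.

We prove the following results, with $\Lambda:=LD/\delta\ge16$.

1. For every fixed $\varepsilon\in(0,1]$, pseudomonotone problems can be solved to residual $O(\delta\ln\Lambda)$ with $O(\Lambda^{3+\varepsilon})$ inexact evaluations (Theorem 4.1). No curvature bound and no convexity of half-spaces are needed. No method can guarantee a residual below $\delta$.
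2. Suppose that (1.2) holds up to a defect $\omega$ and that the curvature is at least $-\kappa$. Then the method reaches the order $\Gamma+\delta\sqrt{\ln\Lambda}$ up to a factor $\ln(2+\sqrt\kappa D)$, where $\Gamma$ is the square function (3.2) of $\omega$ (Theorem 4.2). In Euclidean spaces with exact evaluations, and under a regularity condition on $\omega$, the quantity $\Gamma$ is the threshold between dimension-free and exponential complexity, up to absolute constants (Theorem 5.1).
3. If only a Minty solution is assumed and $\Lambda$ is large, improving the order $\sqrt{LD\delta}$ takes exponentially many inexact evaluations in the dimension (Theorem 5.2).

The gain comes from the fact that a pseudomonotone field has a Minty solution on *every* compact convex subset. We use these local solutions at all scales.

Several ingredients have predecessors. Correcting an inexact subproblem by a hyperplane projection is due to Solodov and Svaiter [17], and subproblems on balls appear in [4]. Anchors at geometrically spaced scales underlie recursive regularization for stochastic convex and monotone problems [1, 5]. That technique needs strongly monotone regularized problems, whereas regularization can destroy pseudomonotonicity [18]. Our anchors instead follow the play operator of hysteresis theory [9]. The lower bounds build on the path constructions of [7, 11, 15]. We know of no earlier dimension-free polynomial bound for pseudomonotone problems with accuracy nearly linear in $\delta$.

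Section 2 collects geometric facts. The method is described in Section 3 and analyzed in Section 4. Section 5 contains the lower bounds, and Section 6 states what remains open.

## 2. Preliminaries

We write $B(x,r)$ for a closed ball, $P_{p,q}$ for parallel translation along the geodesic from $p$ to $q$, and $t_+:=\max\{t,0\}$. The metric projection $\Pi_K$ onto a closed convex set $K$ is nonexpansive.

The function $\frac12\operatorname{dist}^2(\cdot,p)$ has gradient $-\mathrm{Exp}_y^{-1}p$ at $y$, and its second derivative along a unit-speed geodesic is at least $1$ [16]. Hence
$$\operatorname{dist}^2(x,p)\ge\operatorname{dist}^2(y,p)+\operatorname{dist}^2(y,x)-2\langle\mathrm{Exp}_y^{-1}x,\mathrm{Exp}_y^{-1}p\rangle. \tag{2.1}$$
If $\nu$ is the unit vector at $y$ pointing to $x\ne y$, convexity of $\operatorname{dist}(\cdot,x)$ gives
$$\langle\nu,\mathrm{Exp}_y^{-1}p\rangle\ge\operatorname{dist}(y,x)-\operatorname{dist}(p,x). \tag{2.2}$$

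**Lemma 2.1** (cf. Zhang & Sra [22]). *If the sectional curvature is at least $-\kappa$, $\kappa\ge0$, then for $\xi\in T_y\mathscr H$,*
$$\operatorname{dist}^2(\mathrm{Exp}_y\xi,p)\le\operatorname{dist}^2(y,p)+\Big(1+\frac\kappa2\operatorname{dist}^2(y,p)\Big)\|\xi\|^2-2\langle\xi,\mathrm{Exp}_y^{-1}p\rangle .$$

The coefficient of $\|\xi\|^2$ in [22] is $t\coth t$ with $t=\sqrt\kappa\operatorname{dist}(y,p)$. We have used $t\coth t\le1+t^2/2$.

**Lemma 2.2** (cf. Németh [13]). *The variational inequality for a continuous vector field on a nonempty compact convex subset of $\mathscr H$ has a solution.*

We also need a standard multiplier rule.

**Lemma 2.3.** *Let $K$ be closed and convex, and let $f$ be a convex $C^1$ function that is negative at some $x\in K$. Put $K':=K\cap\{f\le0\}$. For $y\in K'$, every $\eta'\in N_{K'}(y)$ can be written as*
$$\eta'=\eta+\lambda\nabla f(y),\qquad\eta\in N_K(y),\quad\lambda\ge0,\quad\lambda f(y)=0.$$

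*Proof.* If $f(y)<0$, the two normal cones coincide. Suppose that $f(y)=0$.

Let $\mathcal T$ be the closure of $\mathcal T_0:=\{t\,\mathrm{Exp}_y^{-1}q\mid t\ge0,\ q\in K\}$. The midpoint of $\mathrm{Exp}_y(tw_1)$ and $\mathrm{Exp}_y(tw_2)$ is $\mathrm{Exp}_y(t(w_1+w_2)/2+o(t))$. Thus $\mathcal T$ is a convex cone, with polar $N_K(y)$. The vector $w_0:=\mathrm{Exp}_y^{-1}x\in\mathcal T$ satisfies $\langle\nabla f(y),w_0\rangle\le f(x)<0$.

If $w\in\mathcal T_0$ and $\langle\nabla f(y),w\rangle<0$, then $\mathrm{Exp}_y(tw)\in K'$ for small $t>0$, so $\langle\eta',w\rangle\le0$. By density and by adding small multiples of $w_0$, this extends to all $w\in\mathcal T$ with $\langle\nabla f(y),w\rangle\le0$. The Euclidean multiplier rule, with Slater point $w_0$, gives $\lambda\ge0$ such that $\langle\eta'-\lambda\nabla f(y),w\rangle\le0$ on $\mathcal T$. □

## 3. A Multiscale Anchored Projection Algorithm

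We work under the following conditions.

**(C1)** The set $C$ is nonempty, compact and convex, with diameter at most $D$. Moreover, $\|P_{p,q}V(p)-V(q)\|\le L\operatorname{dist}(p,q)$ for $p,q\in C$.

**(C2)** There is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, constant on $[D,\infty)$, such that for $p,q\in C$,
$$\langle V(p),\mathrm{Exp}_p^{-1}q\rangle\ge0\implies\langle V(q),\mathrm{Exp}_q^{-1}p\rangle\le\omega(\operatorname{dist}(p,q)). \tag{3.1}$$

**(C3)** An *evaluation* at $y\in C$ returns $v\in T_y\mathscr H$ with $\|v-V(y)\|\le\delta$, where $\delta>0$ and $\Lambda=LD/\delta\ge16$. The errors may be chosen adversarially.

The data $L,D,\delta,\omega$ are known. Pseudomonotone fields have $\omega=0$. We set
$$\Gamma:=\Big(\int_0^\infty\frac{\omega(s)^2}{s^3}\,ds\Big)^{1/2}. \tag{3.2}$$

Fix an integer $b\ge2$ and define
$$M:=\lceil\log_b\Lambda\rceil,\qquad s_j:=b^j\delta/L,\qquad\beta_j:=\delta+\omega(s_j)/s_j .$$
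Then $s_{M-1}<D\le s_M$. Choose also an integer $J$ with $0\le J<M$. Scales up to $s_J$ are handled by hyperplane projections, and larger scales by anchors. When $J\ge1$, we assume in addition:

**(C4)** The sectional curvature of $\mathscr H$ is at least $-\kappa$, where $\kappa\ge0$ is known.

The tolerances are $E_0:=3\delta$ and
$$E_j^2:=\Big(1+\frac1J\Big)\Big[(1+\kappa s_j^2)E_{j-1}^2+16b^2\beta_j^2\Big],\quad1\le j\le J, \tag{3.3}$$
$$E:=E_J+16b\sum_{j=J+1}^M(\beta_j+E_J). \tag{3.4}$$

A *certificate* for a compact convex set $K\subset C$ is a triple $(y,v,\eta)$, where $y\in K$, $v$ is an evaluation at $y$, and $\eta\in N_K(y)$. Its *size* is $\|v+\eta\|$. A certificate for $C$ of size at most $E$ proves that $\operatorname{res}(y)\le E+\delta$.

---

**Algorithm 3.1** Nested Hyperplane Projection $\mathrm{HP}_j(K)$

The input is a nonempty compact convex set $K\subset C$ of diameter at most $s_j$, where $0\le j\le J$.

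1. Choose $x\in K$. If $j=0$, obtain an evaluation $v_x$ at $x$, and find a solution $y$ of the variational inequality for the field $z\mapsto P_{x,z}v_x$ on $K$. Then obtain an evaluation $v$ at $y$ and return $(y,v,-P_{x,y}v_x)$.
2. Compute $(y,v,\eta'):=\mathrm{HP}_{j-1}\big(K\cap B(x,s_{j-1}/2)\big)$. By Lemma 2.3, write
$$\eta'=\eta-\lambda\,\mathrm{Exp}_y^{-1}x,\qquad\eta\in N_K(y),\quad\lambda\ge0,$$
where $\lambda=0$ unless $\operatorname{dist}(x,y)=s_{j-1}/2$.
3. If $\|v+\eta\|\le E_j$, return $(y,v,\eta)$.
4. Let $\xi$ be the orthogonal projection of $\mathrm{Exp}_y^{-1}x$ onto $(v+\eta)^\perp$. Replace $x$ by $\Pi_K(\mathrm{Exp}_y\xi)$ and go to step 2.

---

For the large scales, put
$$m:=M-J-1,\qquad\ell_k:=s_{J+k}/4\quad(0\le k\le m),\qquad\mu:=512b^2 .$$
Anchor $k$ has weight $\mu^k$ and is tied to the current point by a string of length $\ell_k$.

---

**Algorithm 3.2** Tethered Anchor Algorithm

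1. Choose $y^0\in C$. Set $x_k^0:=y^0$ for $0\le k\le m$, and $t:=1$.
2. Define
$$f_t(y):=\frac12\sum_{k=0}^m\mu^k\big(\operatorname{dist}(y,x_k^{t-1})-\ell_k\big)_+^2-\frac12\ell_0^2 .$$
Compute $(y^t,v^t,\eta'):=\mathrm{HP}_J(C\cap\{f_t\le0\})$. Write $\eta'=\eta+\lambda\nabla f_t(y^t)$ as in Lemma 2.3, with $\eta\in N_C(y^t)$.
3. If $\|v^t+\eta\|\le E$, return $y^t$.
4. Set $x_k^t:=\Pi_{B(y^t,\ell_k)}x_k^{t-1}$ for all $k$. Increase $t$ by one and go to step 2.

---

**Remark 3.1.** The function $f_t$ is convex and $C^1$, and $f_t(y^{t-1})<0$ by steps 1 and 4. The set $\{f_t\le0\}$ lies in $B(x_0^{t-1},2\ell_0)$, so its diameter is at most $s_J$. Together with Lemmas 2.2 and 2.3, this shows that all steps are well defined.

**Remark 3.2.** We count evaluations of $V$. The other operations involve only known data, and their cost is not estimated. In $\mathbb R^n$, the subproblem in step 1 of Algorithm 3.1 minimizes a linear function over a known convex set. The hyperplane in step 4 lies in a tangent space, so convexity of half-spaces in $\mathscr H$ plays no role.

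**Remark 3.3.** The residual dominates the stopping criterion of [20]. Indeed, $V(y)$ is the gradient at $y$ of the $1$-strongly convex function $\frac12\operatorname{dist}^2(\cdot,\mathrm{Exp}_y(-V(y)))$. Its minimizer on $C$ is $z:=\Pi_C\mathrm{Exp}_y(-V(y))$. Therefore
$$\operatorname{dist}^2(y,z)\le-\langle V(y),\mathrm{Exp}_y^{-1}z\rangle\le\operatorname{res}(y)\operatorname{dist}(y,z).$$

## 4. Convergence Analysis

Throughout this section (C1)–(C3) hold, and (C4) holds if $J\ge1$. Condition (C2) is used only through the following lemma.

**Lemma 4.1.** *Let $K\subset C$ be nonempty, compact and convex, with diameter at most $s_j$. There is $p\in K$ such that*
$$\langle v,\mathrm{Exp}_y^{-1}p\rangle\le\beta_js_j \tag{4.1}$$
*for every $y\in K$ and every evaluation $v$ at $y$.*

*Proof.* By Lemma 2.2, the variational inequality for $V$ on $K$ has a solution $p$. Then (3.1) gives $\langle V(y),\mathrm{Exp}_y^{-1}p\rangle\le\omega(s_j)$. The error adds at most $\delta s_j$. □

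We first show that Algorithm 3.1 meets the tolerances (3.3), in which the contributions of different scales add in squares.

**Lemma 4.2.** *For $0\le j\le J$, the call $\mathrm{HP}_j(K)$ returns a certificate for $K$ of size at most $E_j$ after at most $2(8b^2(J+1))^j$ evaluations.*

*Proof.* For $j=0$ we have $-P_{x,y}v_x\in N_K(y)$ and $\|v-P_{x,y}v_x\|\le2\delta+Ls_0=E_0$.

Let $j\ge1$ and assume the assertion for $j-1$. Take $p\in K$ from Lemma 4.1 and put $\ell:=s_{j-1}/2$, so that $s_j=2b\ell$. Consider a pass that reaches step 4, and let $g:=v+\eta$. Then
$$\|g-\lambda\,\mathrm{Exp}_y^{-1}x\|\le E_{j-1}<E_j<\|g\|.$$
Hence $\lambda>0$ and $\operatorname{dist}(x,y)=\ell$. The angle $\varphi$ between $g$ and $\mathrm{Exp}_y^{-1}x$ is acute, and $\|g\|\sin\varphi\le E_{j-1}$. Moreover,
$$\xi=\mathrm{Exp}_y^{-1}x-\ell\cos\varphi\,\frac g{\|g\|},\qquad\|\xi\|=\ell\sin\varphi .$$

Since $\eta\in N_K(y)$, inequality (4.1) gives $\langle g,\mathrm{Exp}_y^{-1}p\rangle\le2b\ell\beta_j$. Let $x^+$ be the new center. Nonexpansiveness of $\Pi_K$, Lemma 2.1 and (2.1) yield
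$$\operatorname{dist}^2(x^+,p)\le\operatorname{dist}^2(x,p)-\ell^2+\Big(1+\frac{\kappa s_j^2}2\Big)\ell^2\sin^2\varphi+\ell^2\cos\varphi\,\frac{4b\beta_j}{\|g\|}.$$
The last term is at most $\frac12\ell^2(\cos^2\varphi+16b^2\beta_j^2/\|g\|^2)$. By (3.3),
$$
\begin{aligned}
\operatorname{dist}^2(x,p)-\operatorname{dist}^2(x^+,p)
&\ge\frac{\ell^2}2\Big[1-\frac{(1+\kappa s_j^2)E_{j-1}^2+16b^2\beta_j^2}{\|g\|^2}\Big]\\
&>\frac{\ell^2}{2(J+1)}=\frac{s_j^2}{8b^2(J+1)} .
\end{aligned}
$$
Initially $\operatorname{dist}^2(x,p)\le s_j^2$. Thus fewer than $8b^2(J+1)$ passes reach step 4, and there are at most $8b^2(J+1)$ calls to $\mathrm{HP}_{j-1}$. □

Now consider an iteration $t$ of Algorithm 3.2 that does not stop. Define
$$\Delta_k^t:=\big(\operatorname{dist}(y^t,x_k^{t-1})-\ell_k\big)_+=\operatorname{dist}(x_k^{t-1},x_k^t),\qquad a_k^t:=\mu^k\Delta_k^t,\qquad a^t:=\sum_{k=0}^ma_k^t .$$
If $\Delta_k^t>0$, let $\nu_k^t$ be the unit vector at $y^t$ pointing to $x_k^{t-1}$. Otherwise set $\nu_k^t:=0$. Then $-\nabla f_t(y^t)=\sum_ka_k^t\nu_k^t$.

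**Lemma 4.3.** *At every iteration that does not stop, the following assertions hold.*

1. *$\Delta_k^t\le\ell_0\le a^t$ for all $k$.*
2. *If $p\in C$ satisfies $\operatorname{dist}(y^t,p)\le s_j$ and $\langle v^t,\mathrm{Exp}_{y^t}^{-1}p\rangle\le\beta_js_j$, then*
$$\sum_{k=0}^ma_k^t\langle\nu_k^t,\mathrm{Exp}_{y^t}^{-1}p\rangle\le\frac{(\beta_j+E_J)s_j}{E-E_J}\,a^t. \tag{4.2}$$
3. *For all $p\in\mathscr H$ and all $k$,*
$$a_k^t\langle\nu_k^t,\mathrm{Exp}_{y^t}^{-1}p\rangle\ge\ell_ka_k^t+\frac{\mu^k}2\big[\operatorname{dist}^2(x_k^t,p)-\operatorname{dist}^2(x_k^{t-1},p)\big]. \tag{4.3}$$

*Proof.* Put $g:=v^t+\eta$ and $g':=v^t+\eta'$. Then $\|g\|>E$, $\|g'\|\le E_J$, and
$$\lambda\sum_ka_k^t\nu_k^t=g-g'.$$
Consequently $\lambda a^t\ge E-E_J>0$. In particular $f_t(y^t)=0$, that is, $\sum_k\mu^k(\Delta_k^t)^2=\ell_0^2$. This gives $\Delta_k^t\le\ell_0$, and then $\ell_0^2\le\ell_0a^t$.

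Under the hypotheses of assertion 2 we have $\langle g-g',\mathrm{Exp}_{y^t}^{-1}p\rangle\le(\beta_j+E_J)s_j$. Since $1/\lambda\le a^t/(E-E_J)$, inequality (4.2) follows.

For (4.3), we may assume $\Delta:=\Delta_k^t>0$. Put $\phi(s):=\frac12\operatorname{dist}^2(\mathrm{Exp}_{y^t}(s\nu_k^t),p)$. The parameters $\ell_k$ and $\ell_k+\Delta$ correspond to $x_k^t$ and $x_k^{t-1}$. As $\phi''\ge1$,
$$\phi(\ell_k+\Delta)-\phi(\ell_k)\ge\Delta\big(\phi'(0)+\ell_k\big),\qquad\phi'(0)=-\langle\nu_k^t,\mathrm{Exp}_{y^t}^{-1}p\rangle .$$
Multiplication by $\mu^k$ gives (4.3). □

The next lemma is the main step. To bound the motion of anchor $k$, we divide time into intervals on which all heavier anchors barely move. On each interval we use a different local solution.

**Lemma 4.4.** *Algorithm 3.2 stops within $(512b^3)^{M-J}$ iterations.*

*Proof.* Suppose that none of the iterations $1,\dots,T$ stops. For a set $I$ of these iterations, write $A_k(I):=\sum_{t\in I}a_k^t$ and $A(I):=\sum_kA_k(I)$. We omit $I$ when it is $\{1,\dots,T\}$. Put
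$$\theta_k:=\frac{4b(\beta_{J+k+1}+E_J)}{E-E_J}.$$
By (3.4), $\sum_{k=0}^m\theta_k=1/4$.

Fix $k$, and let $\sigma^t:=\sum_{i>k}5^{i-k}\Delta_i^t$. Partition $\{1,\dots,T\}$, from left to right, into maximal intervals $I=\{t_0,\dots,t_1\}$ such that
$$\sum_{t=t_0+1}^{t_1}\sigma^t\le\ell_k .$$
For each interval except the last, the sum from $t_0+1$ to $t_1+1$ exceeds $\ell_k$. These index ranges are disjoint. Hence the number of intervals is at most
$$1+\frac1{\ell_k}\sum_{i>k}5^{i-k}\mu^{-i}A_i. \tag{4.4}$$

Fix one interval $I$, and let $K\subset C$ be the closed convex hull of $\{y^t\mid t\in I\}$. For $s,t\in I$ and $i>k$, we have $\operatorname{dist}(x_i^s,x_i^t)\le5^{k-i}\ell_k$ and $\operatorname{dist}(y^s,x_i^s)\le\ell_i$. Since balls are convex,
$$K\subset B\big(x_i^t,\ell_i+5^{k-i}\ell_k\big)\quad\text{for}\quad t\in I,\ i>k. \tag{4.5}$$
It follows that $\operatorname{diam}K\le4b\ell_k=s_{J+k+1}$. For $k<m$, take $i=k+1$ in (4.5). For $k=m$, use $D\le s_M$.

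Choose $p\in K$ by Lemma 4.1 with $j=J+k+1$. Summing (4.2) gives
$$\sum_{t\in I}\sum_{i=0}^ma_i^t\langle\nu_i^t,\mathrm{Exp}_{y^t}^{-1}p\rangle\le\theta_k\ell_kA(I). \tag{4.6}$$

We bound the left side from below. If $i>k$ and $a_i^t>0$, then $\nu_i^t$ points to $x_i^t$ and $\operatorname{dist}(y^t,x_i^t)=\ell_i$. By (2.2) and (4.5),
$$\langle\nu_i^t,\mathrm{Exp}_{y^t}^{-1}p\rangle\ge-5^{k-i}\ell_k .$$
For $i\le k$, we sum (4.3) over $I$. The squared distances telescope, and
$$\operatorname{dist}(x_i^{t_0-1},p)\le\ell_0+\ell_i+4b\ell_k\le5b\ell_k .$$
As $\sum_{i\le k}\mu^i\le2\mu^k$, the terms with $i\le k$ contribute at least $\ell_kA_k(I)-25b^2\mu^k\ell_k^2$. Thus (4.6) implies
$$A_k(I)\le\theta_kA(I)+\sum_{i>k}5^{k-i}A_i(I)+25b^2\mu^k\ell_k .$$

Summing over the intervals and using (4.4), we obtain
$$A_k\le\theta_kA+\sum_{i>k}\Big[5^{k-i}+25b^2\Big(\frac5\mu\Big)^{i-k}\Big]A_i+25b^2\mu^k\ell_k. \tag{4.7}$$
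For fixed $i$, the bracketed coefficients sum over $k<i$ to at most
$$\frac14+\frac{125b^2}{\mu-5}\le\frac12 .$$
Therefore, summing (4.7) over $k$ gives $A\le\frac34A+50b^2\mu^m\ell_m$. By Lemma 4.3, $A\ge T\ell_0$. Hence $T\le200b^2(512b^3)^m$, and $T+1\le(512b^3)^{m+1}$. □

By Lemmas 4.2 and 4.4, Algorithm 3.2 returns $y\in C$ with $\operatorname{res}(y)\le E+\delta$ after at most
$$2\big(8b^2(J+1)\big)^J(512b^3)^{M-J} \tag{4.8}$$
evaluations. Two choices of $J$ give the main results.

**Theorem 4.1.** *Let $\mathscr H$ be any finite-dimensional Hadamard manifold. Suppose that (C1)–(C3) hold with $\omega(s)\le\delta s$, which includes pseudomonotone fields. For every $\varepsilon\in(0,1]$, Algorithm 3.2 with $J=0$ and $b=2^{\lceil9/\varepsilon\rceil}$ returns $y\in C$ with*
$$\operatorname{res}(y)\le c_\varepsilon\,\delta\ln\Lambda$$
*after at most $c_\varepsilon\Lambda^{3+\varepsilon}$ evaluations. The constant $c_\varepsilon$ depends only on $\varepsilon$.*

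*Proof.* We have $\beta_j\le2\delta$ and $E_0=3\delta$, so $E+\delta\le(4+80bM)\delta$. Since $\Lambda\ge16$, we have $M\le2\ln\Lambda$. Finally, $512\le b^\varepsilon$ and $b^M\le b\Lambda$, so (4.8) is at most $2(b\Lambda)^{3+\varepsilon}$. □

**Theorem 4.2.** *Suppose that (C1)–(C4) hold, and put*
$$X:=\ln(2+\sqrt\kappa D)\big(\Gamma+\delta\sqrt{\ln\Lambda}\big).$$
*With suitable $b$ and $J$, Algorithm 3.2 achieves either of the following bounds.*

1. *Residual $O(X)$ after $\Lambda^{O(\ln\ln\Lambda)}$ evaluations.*
2. *For any $\varepsilon\in(0,1]$, residual $O((\ln\Lambda)^\varepsilon X)$ after $\Lambda^{O(1/\varepsilon)}$ evaluations.*

*All implied constants are absolute.*

*Proof.* Let $J$ be the largest integer in $[0,M-1]$ with $\sqrt\kappa s_J\le1$, and let $J=0$ if there is none. If $J<M-1$, then $\sqrt\kappa s_{J+1}>1$. Since $s_{M-1}<D$, in all cases
$$M-J\le2+\log_2(1+\sqrt\kappa D).$$

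Monotonicity of $\omega$ gives $\int_s^{2s}\omega(t)^2t^{-3}dt\ge\frac38\omega(s)^2/s^2$. The intervals $[s_j,2s_j]$ have disjoint interiors, so
$$\sum_{j=1}^M\beta_j^2\le2M\delta^2+6\Gamma^2 .$$
Also $\sum_{j=1}^J\kappa s_j^2\le4/3$. Iterating (3.3) yields
$$E_J^2\le e^{7/3}\Big(9\delta^2+16b^2\sum_{j=1}^J\beta_j^2\Big).$$
Together with (3.4) and $M\le2\ln\Lambda$, these estimates give $E+\delta=O(b^2X)$. The bound (4.8) is at most $2(512b^3M)^M$.

The choice $b=2$ proves assertion 1. For assertion 2, take $b=\lceil(\ln\Lambda)^{\varepsilon/2}\rceil\ge2$. Then $M\le2b^{2/\varepsilon}$ and $M\ln b\le2\ln\Lambda$. Hence $M\ln(512b^3M)=O(\varepsilon^{-1}\ln\Lambda)$. □

## 5. Lower Bounds

In this section $\mathscr H$ is Euclidean. Algorithms may be randomized and may perform arbitrary computations between evaluations.

No algorithm can guarantee a residual below $\delta$. On a ball, the constant fields $\pm\delta e_1$ are both consistent with the answer $0$, and every point has residual $\delta$ for at least one of them. Thus the accuracy in Theorem 4.1 is optimal up to the logarithm.

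The stronger bounds use a map whose approximate zeros are hidden at the end of a long path. Such maps are known [7, 15], see also [11]. We prove the version needed here.

**Lemma 5.1.** *There are absolute constants $c_0>0$ and $L_0\ge1$ such that, for all large $n$, there is a random map $G=\mathrm{Id}+H:\mathbb R^n\to\mathbb R^n$ with the following properties.*

1. *$G$ and $H$ are $L_0$-Lipschitz, $\|H\|\le1$, and $H(x)=0$ for $\|x\|\ge1$.*
2. *For any algorithm making at most $e^{c_0n}$ queries to $G$, with probability at least $0.9$ every query $x$ satisfies $\|G(x)\|\ge c_0$.*

*Proof.* We use the following bound [3, Lemma 2.2]. If $u$ is uniform on the unit sphere of an $N$-dimensional subspace and $\|z\|\le1$, then
$$\Pr(\langle u,z\rangle>t)\le e^{-Nt^2/2}\quad\text{for}\quad t>0. \tag{5.1}$$

*The path.* Split $\mathbb R^n=\mathbb R^2\oplus W_0\oplus W_1$ orthogonally, with $\dim W_i\ge n/3$. Put $T:=\lceil e^{n/200}\rceil$. Choose independent uniform unit vectors $u_k\in W_{k\bmod2}$ for $0\le k\le T$. If $\langle u_k,u_l\rangle>1/4$ for some $k\ne l$, set $H:=0$. Otherwise proceed as follows.

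Fix a smooth $\vartheta:[0,1]\to[0,\pi/2]$ that equals $0$ near $0$ and $\pi/2$ near $1$. Fix a smooth nondecreasing $\varrho$ with $\varrho(t)=t$ near $0$ and $\varrho(t)=1/2$ for $t\ge1$. Define
$$w(t):=\cos\vartheta(t-k)\,u_k+\sin\vartheta(t-k)\,u_{k+1},\quad t\in[k,k+1],$$
$$\gamma(t):=\varrho(t)\big((\cos t,\sin t)+w(t)\big),\quad t\in[0,T].$$
Then $\gamma(0)=0$, the norm $\|\gamma\|=\sqrt2\varrho$ is nondecreasing, and $\gamma',\gamma''$ are bounded by absolute constants.

The planar component of $\gamma$ is a fixed regular curve. It is injective on every interval of length $2$ and periodic for $t\ge1$. If $t\ge s+2$, then $w(s)$ and $w(t)$ involve disjoint sets of the $u_k$. In that case $\langle w(s),w(t)\rangle\le1/2$, so $\langle\gamma(t)-\gamma(s),w(t)\rangle\ge1/4$. Consequently, for an absolute $c_1>0$,
$$\|\gamma(t)-\gamma(s)\|\ge c_1\min\{|t-s|,1\}. \tag{5.2}$$

If $\gamma(s)$ is a nearest point of the path to $x$, then $(t-s)\langle x-\gamma(s),\gamma'(s)\rangle\le0$ for all $t\in[0,T]$. Taylor's formula, boundedness of $\gamma$ and (5.2) give
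$$\langle x-\gamma(s),\gamma(t)-\gamma(s)\rangle\le c_2\|x-\gamma(s)\|\,\|\gamma(t)-\gamma(s)\|^2$$
with an absolute $c_2$. Fix $\rho:=\min\{1/50,1/(20c_2)\}$. Let $x,x'$ be within $5\rho$ of the path, with nearest points $\gamma(s),\gamma(t)$. Adding the last inequality to its counterpart for $x'$ gives $\|\gamma(t)-\gamma(s)\|\le2\|x-x'\|$. On this tube, the nearest parameter $\tau(x)$ is therefore unique and locally $(2/c_1)$-Lipschitz.

*The map.* Let $r$ be the distance from $x$ to the path. For $r>5\rho$, put $H(x):=0$. For $r\le5\rho$, write $z:=\gamma(\tau(x))$, let $e$ be the forward unit tangent there, and set
$$H(x):=-\chi z+\psi e,\qquad\chi:=\min\{1,(4-r/\rho)_+\},$$
$$\psi:=\min\{\|z\|,\rho,(r-\rho)_+,5\rho-r\}-(\rho-r)_+ .$$
This map vanishes at $r=5\rho$ and has an absolute local Lipschitz bound. Since $\sqrt2/2+5\rho<1$, property 1 follows.

We claim that $\|G(x)\|\ge\rho/2$ unless $x$ is in the tube and $\tau(x)=T$. Outside the tube, $\|G(x)\|=\|x\|\ge r$. If $\tau(x)=0$, then $z=0$ and $\langle x,e\rangle\le0$, so
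$$\|G(x)\|^2\ge r^2+(\rho-r)_+^2\ge\rho^2/2 .$$
If $0<\tau(x)<T$, then $x-z\perp e$ and $\langle x,e\rangle=\langle z,e\rangle\ge0$. We have $G(x)=(x-z)+(1-\chi)z+\psi e$, and there are three cases.

- If $r\le3\rho$, then $\|G(x)\|^2=r^2+\psi^2\ge\rho^2/2$.
- If $3\rho\le r\le4\rho$, then $\psi=\min\{\|z\|,\rho\}$. For $\|z\|\ge\rho$ we get $\langle G(x),e\rangle\ge\rho$. Otherwise $\|G(x)\|\ge r-2\rho\ge\rho$.
- If $4\rho\le r\le5\rho$, then $G(x)=x+\psi e$ with $\psi\ge0$, so $\|G(x)\|\ge\|x\|\ge r$.

*The queries.* Let $G_k$ be the map built in the same way from $u_0,\dots,u_k$ and $\gamma|_{[0,k]}$. Consider the auxiliary run in which the $k$th query $x_k$, $1\le k\le T$, is answered by $G_k$. Then $x_k$ is independent of $u_k,\dots,u_T$. By (5.1), outside an event of probability at most $2(T+1)^2e^{-n/96}$, we have:

- $\langle u_k,u_l\rangle\le1/4$ for all $k\ne l$;
- $\langle x_k,u_l\rangle\le1/4$ whenever $l\ge k$ and $\|x_k\|\le1$.

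A point $x$ within $5\rho$ of $\gamma(t)$, $t\ge1$, satisfies $\|x\|<1$ and $\langle x,w(t)\rangle\ge2/5>\sqrt2/4$. Hence $x_k$ is farther than $5\rho$ from $\gamma([k,T])$. It follows that $G(x_k)=G_k(x_k)$ and $\|G(x_k)\|\ge\rho/2$. By induction, the actual run coincides with the auxiliary run. Property 2 holds for large $n$ with $c_0:=\min\{\rho/2,1/200\}$. □

A product of copies of $G$ at dyadic scales shows that the square function in Theorem 4.2 is sharp.

**Theorem 5.1.** *Let $\omega\not\equiv0$ be a nonnegative nondecreasing function, constant on $[D,\infty)$, such that $\omega(s)/s^2$ is nonincreasing and at most $L$. There are an absolute constant $c>0$ and a constant $c'=c'(\omega,D)>0$ with the following property.*

*For all large $d$, there is a compact convex set $C\subset\mathbb R^d$ on which every algorithm using at most $e^{c'd}$ exact evaluations fails to reach residual $c\Gamma$, with probability at least $2/3$, for some field satisfying (C1) and (C2).*

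*Proof.* For $j\ge1$, put
$$r_j:=2^{-j-1}D,\qquad w_j:=\frac{\omega(r_j)}{r_j},\qquad\alpha_j:=\frac{\omega(r_j)-\omega(r_{j+1})}{5L_0r_j}=\frac{w_j-w_{j+1}/2}{5L_0}\ge0 .$$
Since $w_j\le Lr_j$, these sequences are square summable. The triangle inequality gives $\|\alpha\|_2\ge\|w\|_2/(10L_0)$.

For $s\ge r_j$ we have $\omega(s)\le w_js^2/r_j$. Thus $[2r_j,4r_j]$ contributes at most $6w_j^2$ to $\Gamma^2$. The interval $[D,\infty)$ contributes $\omega(D)^2/(2D^2)\le8w_1^2$. Hence $0<\Gamma<4\|w\|_2$. Fix $\bar m$ such that
$$\Big(\sum_{j\le\bar m}\alpha_j^2\Big)^{1/2}\ge\frac{\|\alpha\|_2}2>\frac\Gamma{80L_0}. \tag{5.3}$$

Let $n:=\lfloor d/\bar m\rfloor$ and take $G$ from Lemma 5.1. In $(\mathbb R^n)^{\bar m}\subset\mathbb R^d$, define
$$C:=\prod_{j\le\bar m}B(0,r_j),\qquad V(x):=\big(\alpha_jG(x_j/r_j)\big)_{j\le\bar m}.$$
The diameter of $C$ is less than $D$, and $L_0\alpha_j/r_j\le L/5$. So (C1) holds.

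Let $x,y\in C$ and $s:=\|x-y\|>0$. Using $\|x_j-y_j\|\le2r_j$, we obtain
$$
\begin{aligned}
-\langle V(x)-V(y),x-y\rangle
&\le L_0\sum_j\frac{\alpha_j}{r_j}\|x_j-y_j\|^2\\
&\le4L_0\sum_{r_j\le s}\alpha_jr_j+L_0s^2\max_{r_j>s}\frac{\alpha_j}{r_j}\\
&\le\frac45\omega(s)+\frac15\omega(s).
\end{aligned}
$$
Here an empty maximum is zero. The sum telescopes, and the maximum is bounded by monotonicity of $\omega(s)/s^2$. This proves (C2).

On the boundary of the $j$th ball, the $j$th component of $V$ points outward. Adding a normal vector cannot shorten it. Therefore
$$\operatorname{res}(x)^2=\sum_{j\le\bar m}\alpha_j^2\|G(x_j/r_j)\|^2\quad\text{for all}\quad x\in C.$$
An evaluation of $V$ can be simulated by $\bar m$ queries to $G$, and we count the output as one further evaluation. Take $c':=c_0/(2\bar m)$. For large $d$, Lemma 5.1 and (5.3) show that the output has residual greater than $c_0\Gamma/(80L_0)$ with probability at least $0.9$. Averaging gives a fixed realization of $G$ with the same property. □

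**Example 5.1.** Consider $L$-Lipschitz fields for which the right side of (3.1) is $\delta\operatorname{dist}(p,q)$, where $\Lambda=LD/\delta\ge16$. Every $L$-Lipschitz field also satisfies (3.1) with right side $L\operatorname{dist}^2(p,q)$. This class therefore corresponds to
$$\omega(s)=\min\{Ls^2,\delta s,\delta D\},\qquad\Gamma=\delta\sqrt{1+\ln\Lambda}.$$
By Theorems 4.2 and 5.1, the threshold for dimension-free solvability of this class in Euclidean spaces is $\Theta(\delta\sqrt{\ln\Lambda})$.

More generally, with exact evaluations we may choose $\delta$ in Theorem 4.2 so small that $\delta\sqrt{\ln\Lambda}\le\Gamma$. The threshold is then $\Theta(\Gamma)$ for every defect covered by Theorem 5.1.

Finally, a single Minty solution cannot replace the local solutions of Lemma 4.1.

**Theorem 5.2.** *There are absolute constants $c,\Lambda_0>0$ with the following property. Let $\Lambda=LD/\delta\ge\Lambda_0$ and $C:=B(0,D/2)\subset\mathbb R^d$. For some $c'=c'(\Lambda)>0$ and all large $d$, every algorithm using at most $e^{c'd}$ evaluations fails to reach residual $c\sqrt{LD\delta}$, with probability at least $2/3$, for some $L$-Lipschitz field with a Minty solution and some errors satisfying (C3).*

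*Proof.* Put $R:=D/2$, $a:=L/(4L_0)$ and $r:=\sqrt{\delta R/(2a)}$. For $\Lambda\ge4L_0$ we have $r\le R$. Take $G=\mathrm{Id}+H$ from Lemma 5.1 with $n=d$, and an independent uniform unit vector $h$. Let $Q$ be the orthogonal projection onto $h^\perp$, and define
$$V(x):=aQx+\chi(x)\,ar\,QH(Qx/r)-\frac\delta2h,\qquad\chi(x):=1-\frac{\langle x,h\rangle}R\in[0,2].$$
Its Lipschitz constant on $C$ is at most $a+2aL_0+ar/R\le L$. Since $\|H\|\le1$ and $H$ vanishes outside the unit ball,
$$\langle V(x),x-Rh\rangle\ge\chi(x)\big(-ar^2+\delta R/2\big)=0\quad\text{for}\quad x\in C.$$
Thus $Rh$ is a Minty solution.

The field $W(x):=arG(x/r)$ does not depend on $h$, and
$$\|V(x)-W(x)\|\le\frac\delta2+L|\langle x,h\rangle|+LR\,|\langle H(x/r),h\rangle|.$$
The right side is at most $\delta$ if both $|\langle x/R,h\rangle|$ and $|\langle H(x/r),h\rangle|$ are at most $1/(2\Lambda)$. Let an evaluation return $W(x)$ whenever $\|V(x)-W(x)\|\le\delta$, and $V(x)$ otherwise.

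Consider the auxiliary run that always receives $W$, and count its output as a query. Its queries are independent of $h$. By (5.1), each violates $\|V-W\|\le\delta$ with probability at most $4e^{-d/(8\Lambda^2)}$.

Take $c':=\min\{c_0/2,1/(16\Lambda^2)\}$. For large $d$, with probability at least $0.8$, no violation occurs and all queries satisfy $\|W\|\ge c_0ar$. The two runs then coincide. As $W$ points outward on $\partial C$, the output $y$ satisfies
$$\operatorname{res}(y)\ge c_0ar-\delta=\frac{c_0}{4\sqrt{L_0}}\sqrt{LD\delta}-\delta .$$
For large $\Lambda_0$, this exceeds $c\sqrt{LD\delta}$ with $c:=c_0/(8\sqrt{L_0})$. Averaging over $(G,h)$ completes the proof. □

## 6. Concluding Remarks

Lipschitz pseudomonotone variational inequalities on compact convex sets can be solved to within a logarithm of the error level on every finite-dimensional Hadamard manifold, using polynomially many evaluations. This stability separates pseudomonotonicity from the Minty condition. For regular defects of pseudomonotonicity, the square function $\Gamma$ determines the dimension-free attainable accuracy in Euclidean spaces.

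Several points are not settled here. Theorem 5.1 makes the factor $\sqrt{\ln\Lambda}$ necessary for the class of Example 5.1, but not for exactly pseudomonotone fields with evaluation errors. At the sharp accuracy, our evaluation bound is only quasi-polynomial. We do not know whether the factor $\ln(2+\sqrt\kappa D)$ in Theorem 4.2 is needed, and we have not bounded the arithmetic cost of the auxiliary geometric problems.
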